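# Where Do Learned Edge Prices Settle? Limit Laws and a Sharp Regret Threshold for Gaussian Process Bandit Pricing

Claude

*Autonomous unpublished manuscript*

***Abstract*—An edge operator that prices computation offloading faces an expected reward $r$ that is discontinuous in the price. Tütüncüoğlu and Dán proposed to learn the price with a Gaussian process upper confidence bound whose width grows as $\sqrt t$. We ask which prices such a rule posts in the long run, and answer the question for the squared exponential kernel. We show that the prices of their algorithm almost surely follow the arcsine law, whatever the parameters of the devices. We then clip the posterior mean to the range of the rewards, and show that the resulting rule has a phase transition at width $c\sqrt{t\log\log t/\log t}$. Below this scale, down to $\sqrt t/\mathrm{polylog}\,t$, the average regret vanishes despite the discontinuities. Above it, the prices follow the arcsine law. At the critical scale they follow the arcsine law reweighted by $c^2/(\lambda-r)^2$, where $\lambda$ normalizes the mass, for all horizons outside a set of logarithmic density zero. These laws give the exact asymptotic average regret on each instance.**

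## I. Introduction

Operators of edge computing services have to set prices for *Wireless Devices* (WDs) whose parameters they do not know. A WD stops offloading once the price passes a threshold that depends on the congestion, so the operator's expected reward has jumps.

Tütüncüoğlu and Dán [1] proposed the *Bayesian Revenue Maximization* (BRM) algorithm for this problem. BRM fits a *Gaussian Process* (GP) to the observed rewards and maximizes an upper confidence bound. Like the EC-GP-UCB algorithm [2], it compensates for model error by widening the bound in proportion to $\sqrt t$. The authors of [1] bound its regret, and infer from the discontinuities that vanishing average regret is out of reach.

For a reward with a jump, however, the regret bounds in [1], [2] and the sharper bound in [3] are all at least linear in the horizon. They do not say where the prices go, how much is actually lost, or whether the jumps are the cause of the loss.

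In this work we determine the long-run distribution of the prices. We make three contributions.

- We show that the prices of BRM follow the arcsine law on the price range. In the limit they do not depend on the rewards (Theorem 1).
- We show that clipping the posterior mean and using a slightly smaller width, such as $\sqrt{t/\log t}$, gives vanishing average regret with the same kernel (Theorem 2).
- We find the exact scale of the width at which the regret of the clipped rule becomes linear, and derive the distribution of the prices at that scale (Theorem 3).

Section II states the problem. Section III analyzes the posterior variance for arbitrary price sequences. Section IV treats BRM, and Section V establishes the threshold. Section VI reviews related work, and Section VII concludes.

## II. System Model and Problem Formulation

### A. Reward Model

In the model of [1], the operator caches a set $\mathcal X$ of applications and posts a price in each time slot. WDs are active independently at random, and the active ones reach an equilibrium of an offloading game. The operator's reward is the sum of their payments minus the caching cost.

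We fix $\mathcal X$, except in Corollary 2. We map the price range affinely onto $\mathcal P=[-1,1]$, which only rescales the kernel. The price in slot $t$ is $x_t$, and $\pi$ denotes the circle constant. The reward is
$$y_t=r(x_t)+\epsilon_t,\qquad |y_t|\le R,\quad |r|\le R,$$
where $\epsilon_t$ has mean zero given $x_t$ and the past. We let $r^*=\sup r$.

**Assumption 1.** *There is a finite set $\mathcal B\subset\mathcal P$ such that $r$ is Lipschitz on each component of $\mathcal P\setminus\mathcal B$. On $\mathcal P\setminus\mathcal B$, the function $r$ has supremum $r^*$ and is not constant.*

By [1, Proposition 2], the expected reward is piecewise linear and left-continuous. It is continuous at price zero, since the payments are at most a constant times the price. Hence Assumption 1 holds as soon as some WD offloads at some positive price.

### B. Pricing Rules

We use the squared exponential kernel $k(x,x')=e^{-(x-x')^2/2\theta^2}$ and a noise parameter $\bar\sigma>0$, both fixed. The *Reproducing Kernel Hilbert Space* (RKHS) of $k$ on $\mathcal P$ is $\mathcal H$, with norm $\|\cdot\|_k$. Let $\mu_t$ and $k_t$ be the posterior mean and covariance after $t$ slots, and let
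$$K_t=k_t/\bar\sigma^2,\qquad s_t(x)=K_t(x,x),\qquad v_t=\max_x s_t(x),\qquad z_t=s_{t-1}(x_t).$$
Given a *width* $b_t>0$, the *unclipped rule* posts
$$x_{t+1}\in\arg\max_{x\in\mathcal P}\ \mu_t(x)+b_t\sqrt{s_t(x)}.\tag{1}$$
BRM is rule (1) with $b_t=(\Delta+\epsilon^{\max})\sqrt t+\bar\sigma V$. Here $\epsilon^{\max}$ bounds the noise, and [1] assumes that $\|r-g\|_\infty\le\Delta$ for some $g\in\mathcal H$ with $\|g\|_k\le V$.

Let $\hat\mu_t$ be $\mu_t$ clipped to $[-R,R]$. The *clipped rule* posts
$$x_{t+1}\in\arg\max_{x\in\mathcal P}\ \hat\mu_t(x)+b_t\sqrt{s_t(x)}.\tag{2}$$
Ties may be broken in any non-anticipating way.

### C. Problem Formulation

We are interested in the empirical distribution of the prices and in the average regret,
$$\nu_t=\frac1t\sum_{u\le t}\delta_{x_u},\qquad \rho_t=r^*-\int r\,d\nu_t .$$
Convergence of measures is weak convergence. If $\nu_t\to\nu$ and $\nu$ has no atoms, then $\rho_t\to r^*-\int r\,d\nu$, because $\mathcal B$ is finite.

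The answer involves the arcsine law $\omega$ and a slowly growing sequence $n_t$,
$$\omega(dx)=\frac{dx}{\pi\sqrt{1-x^2}},\qquad n_t=\frac{\log t}{\log\log t}.$$
For $0<c<\infty$ we define the probability measure
$$\omega_c(dx)=\frac{c^2}{(\lambda-r(x))^2}\,\omega(dx),\tag{3}$$
where $\lambda>r^*$ is chosen to make the mass one. Such a $\lambda$ exists and is unique. The mass is continuous and strictly decreasing in $\lambda$, and tends to zero at infinity. It diverges as $\lambda\downarrow r^*$, since $r^*-r(x)=O(|x-x^*|)$ on one side of some point $x^*$.

## III. Posterior Variance under Arbitrary Prices

The results of this section are deterministic and hold for every price sequence. They show that at time $t$ the GP has about $\omega(J)n_t$ degrees of freedom on an interval $J$.

### A. Preliminaries

We equip $\mathcal H$ with the Hilbert norm
$$\|f\|_t^2=\bar\sigma^2\|f\|_k^2+\sum_{u\le t}f(x_u)^2 .$$
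Its reproducing kernel is $K_t$. Thus $s_t(x)=\max_{f\ne0}f(x)^2/\|f\|_t^2$, which is nonincreasing in $t$. Also, $s_t(x)=\sum_i f_i(x)^2$ for every $\|\cdot\|_t$-orthonormal basis $(f_i)$.

The posterior mean minimizes $Q_t(f)=\bar\sigma^2\|f\|_k^2+\sum_{u\le t}(y_u-f(x_u))^2$ [4]. Hence
$$\langle\mu_t,f\rangle_t=\sum_{u\le t}y_uf(x_u)\quad\text{for all } f\in\mathcal H,\tag{4}$$
and in particular $\|\mu_t\|_t\le R\sqrt t$. Zhdanov and Kalnishkan [5] proved that, for arbitrary data,
$$\min_fQ_t(f)=\sum_{u\le t}\frac{(y_u-\mu_{u-1}(x_u))^2}{1+z_u}.\tag{5}$$

Suppose that on an interval $J$ we have $K_t=K'+K''$, where both kernels are positive semidefinite and $K'$ has rank at most $D$. Let $I$ be a set of $N$ slots after $t$ with prices in $J$. Then
$$\sum_{u\in I}\log(1+z_u)\le D\log\Big(1+\frac ND\sup_Js_t\Big)+N\sup_{x\in J}K''(x,x).\tag{6}$$
Indeed, omitting observations only increases variances. By the chain rule for determinants, the left side is therefore at most $\log\det(\mathrm{Id}+[K_t(x_u,x_{u'})]_{u,u'\in I})$. The function $\log\det(\mathrm{Id}+\cdot)$ is subadditive on positive semidefinite matrices. We bound the term of $K'$ by the AM-GM inequality and the term of $K''$ by its trace.

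Let $G(x)=e^{-x^2/2\theta^2}$. The functions $G(x)x^j/(\theta^j\sqrt{j!})$, $j\ge0$, form a $\|\cdot\|_k$-orthonormal basis of $\mathcal H$ [6]. In particular, $\mathcal H$ is dense in $C(\mathcal P)$. We write $\mathcal H_m$ for the span of the first $m$ basis functions, and $f^{[m]}$ for the truncation of $f$ to them.

**Lemma 1.** *Let $\kappa>0$ and $m=(\kappa+o(1))n_t$. Then, uniformly in $f$,*
$$\|f\|_k^2\le t^{\kappa+o(1)}\|f\|_\infty^2\ \ (f\in\mathcal H_m),\qquad \|f-f^{[m]}\|_\infty^2\le t^{-\kappa+o(1)}\|f\|_k^2\ \ (f\in\mathcal H).$$

*Proof.* By the Bernstein-Walsh inequality on the unit circle and Cauchy's estimate, the coefficients of a polynomial $p$ of degree less than $m$ are at most $3^m\|p\|_\infty$ in absolute value. Hence $\|Gp\|_k^2\le C^m m!\,\|Gp\|_\infty^2$ for a constant $C$ that depends on $\theta$. By Cauchy-Schwarz,
$$\|f-f^{[m]}\|_\infty^2\le\|f\|_k^2\sum_{j\ge m}\theta^{-2j}/j!\le \|f\|_k^2\,C^m/m!.$$
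Finally, $C^m=t^{o(1)}$ and $m!=t^{\kappa+o(1)}$. □

### B. Local Degrees of Freedom

**Lemma 2.** *Let $J\subseteq\mathcal P$ be an interval.*

*(a) $\sum_{u\le t}z_u=O(\log^2t)$ and $tv_t\ge(1-o(1))n_t$.*

*(b) On $J$ we can write $K_t=K'+K''$ as in (6), with $\operatorname{rank}K'\le(\omega(J)+o(1))n_t$ and $\sup_JK''(x,x)=o(v_t)$.*

*(c) $\sum_{u\le t,\,x_u\in J}s_t(x_u)=\omega(J)n_t+o(tv_t)$.*

*Proof.* (a) Split $K_0$ along $\mathcal H_m$ and its orthogonal complement, with $m=\lceil2n_t\rceil$. By Lemma 1 and (6), $\sum_{u\le t}\log(1+z_u)=O(n_t\log t)$. The first claim follows because $z_u\le\bar\sigma^{-2}$.

Next, fix $\eta\in(0,1)$, let $m=\lfloor(1-\eta)n_t\rfloor$, and take a $\|\cdot\|_t$-orthonormal basis $f_1,\dots,f_m$ of $\mathcal H_m$. Since $\|f_i\|_\infty^2\le v_t$, Lemma 1 gives
$$tv_t\ge\sum_{u\le t}s_t(x_u)\ge\sum_{i\le m}\big(1-\bar\sigma^2\|f_i\|_k^2\big)\ge m-o(tv_t).\tag{7}$$
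As $\eta$ is arbitrary, the second claim follows.

(b) Fix $\eta\in(0,1)$, and let $m=\lceil(1+\eta)n_t\rceil$ and $M=\lceil(1+\eta)m\rceil$. Call a node $j\pi/M$, $0\le j\le M$, *near* if it is within distance $\eta$ of $\arccos J$. There are at most $(\omega(J)+O(\eta))n_t$ near nodes for large $t$.

Write $f^{[m]}=Gp$. Let $\mathcal V$ be the closed subspace of those $f\in\mathcal H$ for which $q(\phi)=p(\cos\phi)$ vanishes at all near nodes. Let $K''$ and $K'$ be the reproducing kernels of $\mathcal V$ and of its orthogonal complement under $\|\cdot\|_t$. The rank of $K'$ is at most the number of near nodes.

Take $f\in\mathcal V$ with $\|f\|_t\le1$. By Lemma 1 and (a), $\|f-Gp\|_\infty=o(\sqrt{v_t})$. As $\|f\|_\infty\le\sqrt{v_t}$, we have $\|q\|_\infty=O(\sqrt{v_t})$. The de la Vallée Poussin kernel
$$\Phi(\phi)=\frac{\sin^2(M\phi/2)-\sin^2(m\phi/2)}{(M-m)\sin^2(\phi/2)}$$
has degree less than $M$ and reproduces trigonometric polynomials of degree at most $m$ under convolution. Averaging over $2M$ equispaced points is exact for degrees below $2M$. Therefore
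$$q(\phi)=\frac1{2M}\sum_{-M<j\le M}q(j\pi/M)\,\Phi(\phi-j\pi/M).$$
Let $\phi\in\arccos J$. Since $q$ is even, every nonzero term has its node at circular distance at least $\eta$ from $\phi$. Hence
$$|q(\phi)|\le\frac{\|q\|_\infty}{(M-m)\sin^2(\eta/2)}=o(\sqrt{v_t}).$$
Thus $\sup_Jf^2=o(v_t)$ uniformly in $f$, which is the bound on $K''$. We conclude by letting $\eta$ tend to zero sufficiently slowly with $t$.

(c) Every $\|\cdot\|_t$-unit vector satisfies $\sum_{u\le t}f(x_u)^2\le1$. So $K'$ contributes at most its rank to the sum, and (b) gives the upper bound. The lower bound follows from (7) and the upper bounds for the at most two intervals that form $\mathcal P\setminus J$. □

### C. Counting Slots with Large Variance

We now bound how often an interval can be sampled at nearly its largest variance. For $\gamma\in(0,1]$, let
$$\Lambda(\gamma)=\inf\Big\{h+\frac{h^2}{2(e^{\gamma h}-1-h)}\ :\ h>0,\ e^{\gamma h}>1+h\Big\}.$$
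This is finite. For fixed $h$ the expression tends to at most $1+h$ as $\gamma\to1$, so $\limsup_{\gamma\to1}\Lambda(\gamma)\le1$.

**Lemma 3.** *Fix an interval $J$, $\gamma\in(0,1]$ and $C\ge1$. For each $t$, let $I_t\subset(\sqrt t,t]$ be a set of slots with prices in $J$. Suppose that there are numbers $e_u$ with $\max_{u\in I_t}e_u\to0$ such that*
$$\sup_Js_{u-1}\le e_u,\qquad v_{u-1}\le Ce_u,\qquad z_u\ge\gamma e_u\qquad(u\in I_t).$$
*Then $|I_t|\min_{u\in I_t}e_u\le(\Lambda(\gamma)\omega(J)+o(1))\,n_t$.*

*Proof.* Variances decrease with time, so the hypotheses remain true if we replace $e_u$ by its running minimum over $I_t$. We may thus assume that $e_u$ is nonincreasing.

Fix $\eta>0$, and let $D=(\omega(J)+\eta)n_t$ and $N=|I_t|$. Let $E$ be the step function whose value on $[i-1,i)$ is the number $e_u$ of the $i$-th slot of $I_t$. For $0\le a<a'\le N$, put $\ell=(a'-a)E(a)/D$. We claim that, uniformly in $a$ and $a'$,
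$$(\gamma-o(1))\,\frac1D\int_a^{a'}E\le\log(1+\ell)+o(1)\,\ell.\tag{8}$$
For integers $a,a'$, this is (6) with Lemma 2(b), applied just before the $(a+1)$-th slot of $I_t$.

For other values, consider a unit cell of the $(a,a')$-plane intersected with $\{a\le a'\}$, and freeze $E(a)$ at its value inside the cell. The left side of (8) is then affine and the right side is concave. The inequality holds at the corners because $E$ is nonincreasing, so it holds on the cell.

Fix $h>0$ with $e^{\gamma h}>1+h$. If $\int_a^{a'}E=hD$, then $\ell\ge\ell_0$ for some $\ell_0=e^{\gamma h}-1-o(1)$. This is trivial when $\ell>e^h$ and follows from (8) otherwise.

Let $\tau:[0,Y]\to[0,N]$ be the inverse of $a\mapsto D^{-1}\int_0^aE$. Then $\tau'=D/E(\tau)\le S$ almost everywhere, where $S=D/\min e_u$. The bound on $\ell$ reads
$$\tau(y+h)-\tau(y)\ge\ell_0\,\tau'(y).$$
If $Y\le h$, then $N\le hS$. Otherwise we integrate over $[0,Y-h]$ and obtain
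$$\ell_0\,\tau(Y-h)\le\int_{Y-h}^Y\tau\le h\,\tau(Y-h)+h^2S/2 .$$
Since $N\le\tau(Y-h)+hS$, in both cases $N\le\big(h+\frac{h^2}{2(\ell_0-h)}\big)S$. As $h$ and $\eta$ are arbitrary, the lemma follows. □

**Corollary 1.** *If $\liminf z_{t+1}/v_t>\gamma>0$, then $\limsup\nu_t(J)\le\Lambda(\gamma)\omega(J)$ for every interval $J$. If $z_{t+1}/v_t\to1$, then $\nu_t\to\omega$.*

*Proof.* By Lemma 2(a) and monotonicity, $v_t\to0$. Apply Lemma 3 to all slots in $(\sqrt t,t]$ with price in $J$, taking $e_u=v_{u-1}\ge(1-o(1))n_t/t$. In the second case this gives $\limsup\nu_t(J)\le\omega(J)$ for all $J$, which implies convergence because the total masses agree. □

## IV. The Long-Run Prices of BRM

We next control the posterior mean. All later arguments take place on the probability-one event of the following lemma.

**Lemma 4.** *Under any pricing rule, the following hold almost surely.*

*(a) $Z_t:=\sup_{f\ne0}\big|\sum_{u\le t}\epsilon_uf(x_u)\big|/\|f\|_t=O(t^{1/3})$.*

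*(b) For all $t$ and all $g\in\mathcal H$, $\ \|\mu_t-g\|_t\le\bar\sigma\|g\|_k+\sqrt t\,\|r-g\|_{L^2(\nu_t)}+Z_t$.*

*(c) For all continuous $g$,*
$$\sum_{u\le t}(\hat\mu_{u-1}(x_u)-r(x_u))^2\le\sum_{u\le t}(g(x_u)-r(x_u))^2+o(t).$$

*Proof.* By Azuma's inequality and the Borel-Cantelli lemma, a martingale with bounded increments is almost surely $O(\sqrt{t\log t})$.

(a) We have $Z_t^2=\max_f\big(2\sum_u\epsilon_uf(x_u)-\|f\|_t^2\big)$. Identity (5), applied to the data $\epsilon_u$, gives
$$Z_t^2=\sum_{u\le t}\epsilon_u^2-\sum_{u\le t}\frac{(\epsilon_u-p_u)^2}{1+z_u},$$
where $p_u$ is determined before $\epsilon_u$ is drawn. Let $\hat p_u$ be $p_u$ clipped to $[-2R,2R]$. Then $(\epsilon_u-p_u)^2\ge\epsilon_u^2-2\epsilon_u\hat p_u$, and so
$$Z_t^2\le4R^2\sum_{u\le t}z_u+2\sum_{u\le t}\frac{\epsilon_u\hat p_u}{1+z_u}=O(\sqrt{t\log t}).$$

(b) By (4),
$$\langle\mu_t-g,f\rangle_t=\sum_{u\le t}(r-g)(x_u)f(x_u)+\sum_{u\le t}\epsilon_uf(x_u)-\bar\sigma^2\langle g,f\rangle_k.$$
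Take the supremum over $\|f\|_t\le1$.

(c) By density we may assume $g\in\mathcal H$. By (5) and Lemma 2(a),
$$\sum_{u\le t}(y_u-\hat\mu_{u-1}(x_u))^2\le Q_t(g)+O(\log^2t).$$
Substitute $y_u=r(x_u)+\epsilon_u$ and cancel $\sum\epsilon_u^2$. The cross terms with $r$ and $\hat\mu_{u-1}$ are martingales with bounded increments. The cross term with $g$ is at most $2Z_t\|g\|_t=o(t)$. □

**Theorem 1.** *Consider the unclipped rule (1) with $b_t/\sqrt t\to a$, where $\inf_{g\in\mathcal H}\|r-g\|_\infty<a<\infty$. Then, almost surely,*
$$\nu_t\to\omega\qquad\text{and}\qquad\rho_t\to r^*-\int r\,d\omega>0 .$$
*In particular, this holds for BRM whenever $\epsilon^{\max}>0$.*

*Proof.* Let $g\in\mathcal H$ satisfy $\delta:=\limsup\|r-g\|_{L^2(\nu_t)}<a$. Such a $g$ exists by hypothesis. Lemma 4(b) gives $|\mu_t-g|\le(\delta+o(1))\sqrt{ts_t}$ on $\mathcal P$. Comparing $x_{t+1}$ with a maximizer of $s_t$, we get
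$$(a+\delta+o(1))\sqrt{tz_{t+1}}+2\|g\|_\infty\ge(a-\delta-o(1))\sqrt{tv_t}.$$
Since $tv_t\to\infty$,
$$\liminf z_{t+1}/v_t\ge\Big(\frac{a-\delta}{a+\delta}\Big)^2.\tag{9}$$

By Corollary 1, there is a $C$ such that $\limsup\nu_t(J)\le C\omega(J)$ for all intervals $J$. Small neighborhoods of $\mathcal B$ therefore receive a small share of the prices. We can modify $r$ inside such a neighborhood to make it continuous and bounded by $R$, and then approximate it uniformly from $\mathcal H$. This yields functions $g$ with arbitrarily small $\delta$. Now (9) gives $z_{t+1}/v_t\to1$, and Corollary 1 gives $\nu_t\to\omega$. The limiting regret is positive by Assumption 1. □

The theorem also covers EC-GP-UCB [2] under bounded noise, with $a$ equal to its misspecification parameter. If $r$ is continuous, then every $a>0$ satisfies the hypothesis. The loss is thus caused by the width, and it occurs even without jumps. Caching cannot undo it.

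**Corollary 2.** *Let a non-anticipating rule choose a feasible placement $\mathcal X$ in each slot. Let each placement be priced by its own GP, as in BRM, with a width that satisfies the hypothesis of Theorem 1 for its expected reward $r_{\mathcal X}$. Then, almost surely,*
$$\limsup_{T\to\infty}\frac1T\sum_{t\le T}y_t\le\max_{\mathcal X}\int r_{\mathcal X}\,d\omega .$$
*The right side is strictly below the optimal expected reward whenever the latter is positive.*

*Proof.* The noise in the slots that use $\mathcal X$ is again a martingale difference sequence. Theorem 1 therefore applies to each of the finitely many placements that is used infinitely often, the case of constant $r_{\mathcal X}$ being trivial. The noise averages to zero, which gives the bound. The last claim holds because each $r_{\mathcal X}$ is continuous and nonpositive at price zero. □

**Example 1.** Consider one randomly active WD, no caching cost, and a threshold price in the middle of the price range. Then $r(x)/r^*=1+x$ for $x\le0$, and $r(x)=0$ for $x>0$. In the long run BRM earns the fraction $\int_{-1}^0(1+x)\,d\omega=\frac12-\frac1\pi\approx0.18$ of the optimal reward.

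## V. A Sharp Threshold for the Width

We now turn to the clipped rule (2). Throughout this section we assume that, for some constant $A$ and all large $t$,
$$b_t^2\ge\frac t{(\log t)^A},\qquad\text{and}\qquad\frac{b_t^2\,n_t}{t}\to c^2\in[0,\infty].\tag{10}$$
The first condition follows from the second when $c>0$. We denote by $L_t$ the maximum value in (2). Clipping ensures that
$$b_t\sqrt{v_t}\le b_t\sqrt{z_{t+1}}+2R.\tag{11}$$
Since $b_t\to\infty$, Lemma 2(a) and (11) imply $v_t\to0$.

### A. Vanishing Regret below the Threshold

For $c<\infty$ the width is too small for the confidence intervals of [1], [2] to apply. We show instead that the maximum $L_t$ is asymptotically optimistic.

**Lemma 5.** $\liminf L_t\ge r^*$.

*Proof.* Fix $\eta>0$. Take an open interval $J$ on which $r\ge r^*-\eta$, and let $x^\circ$ be its midpoint. Let
$$f(x)=G(x)\big(1-(x-x^\circ)^2/4\big)^{\lfloor n_t/8\rfloor},\qquad S=\sum_{u\le t}f(x_u).$$
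Then $0\le f\le1$, and $\|f\|_k^2\le t^{1/4+o(1)}$ by Lemma 1. Outside $J$ we have $f\le e^{-\Omega(n_t)}$, which is eventually smaller than every power of $1/\log t$.

Suppose first that $S\le t/(\log t)^{A+1}$. Then $\|f\|_t^2\le2t/(\log t)^{A+1}$, so $b_t^2s_t(x^\circ)\ge G(x^\circ)^2(\log t)/2$. Hence $L_t\ge r^*$ if $t$ is large.

Otherwise, (4) and Lemma 4(a) give
$$\sum_{u\le t}(\mu_t-r)(x_u)f(x_u)=\sum_{u\le t}\epsilon_uf(x_u)-\bar\sigma^2\langle\mu_t,f\rangle_k=O(t^{5/6})=o(S).$$
Since $\|\mu_t\|_t\le R\sqrt t$, we have $\sum_{u\le t}|\mu_t-r|(x_u)=O(t)$. The prices outside $J$ therefore contribute $o(S)$ both to the left side and to $S$. So a weighted average of $\mu_t-r$ over the prices in $J$ is $o(1)$, and $\mu_t\ge r^*-\eta-o(1)$ at one of them. The same holds for $\hat\mu_t$, because $r^*\le R$. □

Let $d_u=r^*-r(x_u)\in[0,2R]$ be the regret in slot $u$. If the exploration bonus $b_{u-1}\sqrt{z_u}$ is small, Lemma 5 forces the predicted reward to be about $r^*$ or more. If such slots often had large regret, a slightly lower constant would predict better, which Lemma 4(c) rules out. The next lemma makes this precise.

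**Lemma 6.** *Let $c<\infty$ and $\eta>0$. There is a constant $C_\eta$, depending only on $\eta$ and $R$, with the following property. If $U$ is a finite union of intervals and $g$ is a continuous function equal to $r^*-4\eta$ on $U$, then*
$$\frac{4\eta}t\sum_{u\le t,\ x_u\in U}d_u\le16\eta^2+C_\eta c^2\omega(U)+\int_{\mathcal P\setminus U}(g-r)^2d\nu_t+o(1).\tag{12}$$

*Proof.* Call slot $u$ *wide* if $b_{u-1}\sqrt{z_u}\ge\eta$. By (11), a wide slot has $z_u\ge\gamma v_{u-1}$ with $\gamma=\eta^2/(\eta+2R)^2$. It also has $v_{u-1}\ge\eta^2/b_{u-1}^2$, and $\max_{u\le t}b_u^2\le(c^2+o(1))t/n_t$. We apply Lemma 3 with $e_u=v_{u-1}$ to each component of $U$. It shows that the number of wide slots $u\le t$ with $x_u\in U$ is at most
$$\big(\Lambda(\gamma)c^2\omega(U)/\eta^2+o(1)\big)t.$$

By Lemma 5, all but finitely many slots that are not wide satisfy $\hat\mu_{u-1}(x_u)-r(x_u)\ge d_u-2\eta$. For these slots,
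$$(\hat\mu_{u-1}(x_u)-r(x_u))^2\ge d_u^2-4\eta d_u,$$
where we use that the right side is nonpositive if $d_u<2\eta$. For the remaining slots this inequality fails by at most $4R^2$.

For $x_u\in U$ we have $(g-r)(x_u)^2=d_u^2-8\eta d_u+16\eta^2$. We insert these relations into Lemma 4(c) and drop the slots with $x_u\notin U$ from its left side. This gives (12). □

**Theorem 2.** *If (10) holds with $c=0$, then the clipped rule has $\rho_t\to0$ almost surely.*

*Proof.* Take $U=\mathcal P$ in (12). Then $\limsup\rho_t\le4\eta$ for every $\eta>0$. □

### B. The Critical Width

In this subsection, $0<c<\infty$ unless stated otherwise. We first bound the variance, and show that the jumps do not distort the posterior mean at typical posted prices.

**Lemma 7.** *We have $tv_t=O(n_t)$, so $L_t$ is bounded. Furthermore,*
$$\frac1t\sum_{u\le t}(\hat\mu_{u-1}(x_u)-r(x_u))^2\to0\qquad\text{and}\qquad\int(\hat\mu_t-r)^2\,d\nu_t\to0.\tag{13}$$

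*Proof.* Suppose that $t$ is large and $tv_t\ge64R^2n_t/c^2$. Then $b_{u-1}\sqrt{v_{u-1}}\ge4R$ for all $u\in(t/2,t]$, and (11) gives $z_u\ge v_{u-1}/4$. Lemma 3 with $J=\mathcal P$ yields $tv_t\le(2\Lambda(1/4)+o(1))n_t$. This proves the first claim.

By compactness, it suffices to prove (13) along a subsequence on which $\nu_t$ converges to some $\nu$. Fix $\eta\in(0,1)$, and let $U_\xi$ be the closed $\xi$-neighborhood of $\mathcal B$. Choose a continuous $g$ with $|g|\le R+4$ that equals $r^*-4\eta$ on $U_\xi$ and equals $r$ outside $U_{2\xi}$.

As $\xi\to0$, we have $\omega(U_\xi)\to0$ and
$$\limsup_t\nu_t(U_{2\xi}\setminus U_\xi)\le\nu(U_{2\xi}\setminus\mathcal B)\to0.$$
For small $\xi$, the two middle terms on the right of (12), with $U=U_\xi$, thus eventually sum to at most $\eta^2$. Then $\sum_{u\le t,\,x_u\in U_\xi}d_u\le5\eta t$ for large $t$, and consequently
$$\limsup\int(g-r)^2d\nu_t\le10R\eta+17\eta^2 .$$
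As $\eta$ is arbitrary, Lemma 4(c) gives the first limit in (13). For the second, approximate $g$ uniformly by $g'\in\mathcal H$. Lemma 4(b) gives $\|\mu_t-r\|_{L^2(\nu_t)}\le2\|g'-r\|_{L^2(\nu_t)}+o(1)$, and clipping can only reduce the left side. □

The level $L_t$ now yields a lower bound on the density of the prices.

**Lemma 8.** *If $L_t\to L$ and $\nu_t\to\nu$ along a subsequence, then $L\ge\lambda$ and $\nu\ge c^2(L-r)^{-2}\omega$. If $L=\lambda$, then $\nu=\omega_c$.*

*Proof.* By Lemmas 2(c) and 7, the measures $b_t^2s_t\,d\nu_t$ converge to $c^2\omega$. By the definition of $L_t$, we have $b_t^2s_t\le(L_t-\hat\mu_t)^2$ everywhere. Let $\psi\ge0$ be continuous and vanish near $\mathcal B$. Using (13), we obtain
$$c^2\int\psi\,d\omega\le\int\psi\,(L-r)^2\,d\nu .$$
Hence $r\ne L$ holds $\omega$-almost everywhere, and $\nu\ge c^2(L-r)^{-2}\omega$. The latter measure thus has mass at most one. Since $L\ge r^*$ by Lemma 5, this forces $L\ge\lambda$. If $L=\lambda$, both measures have mass one and so they coincide. □

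It remains to show that $L_t$ seldom exceeds $\lambda$ by a fixed amount. Otherwise the rule would collect more information than (6) permits.

**Lemma 9.** $\sum_{t\le T}|L_t-\lambda|/t=o(\log T)$.

*Proof.* Let $p=c^2/(\lambda-r)^2$, so that $\int p\,d\omega=1$. Fix $\eta>0$, and partition $\mathcal P$ into finitely many intervals $J$ of positive length such that $\sum_J\omega(J)\sup_Jp\le1+\eta$. Fix an integer $W\ge2$.

By (6) and Lemmas 2(b) and 7, as $t\to\infty$,
$$\frac1{n_t}\sum_{t<u\le Wt,\ x_u\in J}z_u\le\omega(J)\log\Big(1+\frac{CW}{\omega(J)}\Big)+o(1),$$
where $C$ bounds $tv_t/n_t$. Summing over $J$ gives
$$\frac1{n_t}\sum_{t<u\le Wt}p(x_u)z_u\le(1+\eta)\log W+C'+o(1),\tag{14}$$
where $C'$ depends on the partition but not on $W$.

In this range, $b_{u-1}\sqrt{z_u}=L_{u-1}-\hat\mu_{u-1}(x_u)$ and $b_{u-1}^2=(c^2+o(1))u/n_t$. By (13) and the boundedness of $L_t$, the left side of (14) equals
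$$\sum_{t<u\le Wt}\frac1u\Big(\frac{L_{u-1}-r(x_u)}{\lambda-r(x_u)}\Big)^2+o(1).$$
Lemma 8 gives $L_{u-1}\ge\lambda-o(1)$. Each squared ratio is therefore at least $1+2|L_{u-1}-\lambda|/(\lambda+R)-o(1)$. It follows that
$$\frac2{\lambda+R}\sum_{t<u\le Wt}\frac{|L_{u-1}-\lambda|}u\le\eta\log W+C'+o(1).$$
We sum this over $t=W,W^2,\dots$ up to $T$, divide by $\log T$, and let $T\to\infty$. The upper limit is at most $\eta+C'/\log W$. Letting $W\to\infty$ and then $\eta\to0$ proves the lemma. □

We can now state the limit law. A set $\mathcal T$ of slots has *logarithmic density one* if $\sum_{t\in\mathcal T,\,t\le T}1/t\sim\log T$.

**Theorem 3.** *Consider the clipped rule with $b_t^2n_t/t\to c^2>0$. The following hold almost surely.*

*(a) If $c<\infty$, then $\nu_t\to\omega_c$ and $\rho_t\to r^*-\int r\,d\omega_c$ along a (random) set of slots of logarithmic density one. Over all slots, $\liminf\rho_t>0$.*

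*(b) If $c<\infty$ and $r$ is Lipschitz on $\mathcal P$, then these limits hold along all slots.*

*(c) If $c=\infty$, then $\nu_t\to\omega$ and $\rho_t\to r^*-\int r\,d\omega>0$.*

*Proof.* (a) By Lemma 9, each set $\{t:|L_t-\lambda|>1/j\}$ has logarithmic density zero. A diagonal argument gives a set of logarithmic density one along which $L_t\to\lambda$. Along this set $\nu_t\to\omega_c$, by Lemma 8 and compactness.

Since $L_t$ is bounded, Lemma 8 also shows that every limit point of $(\nu_t)$ dominates a fixed positive multiple of $\omega$. By Assumption 1, $r^*-r$ is bounded away from zero on some open interval. Hence $\liminf\rho_t>0$.

(b) Let $m=\lceil n_t/2\rceil$. Jackson's theorem, applied to the Lipschitz function $r/G$, gives $g_t\in\mathcal H_m$ with $\|r-g_t\|_\infty=O(1/n_t)$. By Lemma 1, $\|g_t\|_k\le t^{1/4+o(1)}$. Lemmas 4 and 7 give
$$\|\mu_t-g_t\|_\infty\le\sqrt{v_t}\,\|\mu_t-g_t\|_t=O(n_t^{-1/2}).$$
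Hence $\delta_t:=\|\hat\mu_t-r\|_\infty\to0$.

Let $J$ be an interval, and let $r^-$ and $r^+$ be the infimum and supremum of $r$ on $J$. For the slots $u\in(\sqrt t,t]$ with $x_u\in J$, put
$$e_u=(L_{u-1}-r^-+\delta_{u-1})^2/b_{u-1}^2 .$$
By (2), we have $\sup_Js_{u-1}\le e_u$ and $b_{u-1}\sqrt{z_u}\ge L_{u-1}-r^+-\delta_{u-1}$. Since $L_t$ is bounded and $\liminf L_t\ge\lambda>r^*$, the hypotheses of Lemma 3 hold for every positive $\gamma<(\lambda-r^+)^2/(\lambda-r^-)^2$. Moreover, $\min e_u\ge((\lambda-r^-)^2/c^2-o(1))\,n_t/t$. Thus
$$\limsup\nu_t(J)\le\Lambda(\gamma)\frac{c^2\omega(J)}{(\lambda-r^-)^2}\le\Lambda(\gamma)\,\omega_c(J).$$
Subdividing $J$ makes $\gamma$ arbitrarily close to one. So $\limsup\nu_t(J)\le\omega_c(J)$ for every interval $J$, and $\nu_t\to\omega_c$.

(c) By Lemma 2(a), $b_t^2v_t\to\infty$. Then (11) gives $z_{t+1}/v_t\to1$, and Corollary 1 applies. □

By Theorems 2 and 3, among the widths satisfying (10), the clipped rule has vanishing average regret if and only if
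$$b_t=o\Big(\sqrt{t\log\log t/\log t}\Big).$$
The width of BRM exceeds this scale by a factor of order $\sqrt{\log t/\log\log t}$. The law (3) connects the two outer regimes: it concentrates on near-optimal prices as $c\to0$, and it tends to $\omega$ as $c\to\infty$.

## VI. Related Work

Closest to ours are the works on misspecified GP bandits. Bogunovic and Krause [2] introduced the $\sqrt t$ enlargement. Their regret bound has a term $\Delta T\sqrt{\Gamma_T}$, where $\Gamma_T$ is the maximum information gain, and [1] proves a deterministic bound of the same form. Maran and Szepesvári [3] reduce this term to $\tilde O(\Delta T)$ with a different algorithm, under assumptions on the kernel. A jump keeps $\Delta$ bounded away from zero, so none of these bounds is sublinear here. The $\Omega(\Delta T)$ lower bound in [2] is a worst case over a class of functions, and does not conflict with Theorem 2, which fixes the instance.

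For rewards in the RKHS, the analysis of GP-UCB [7] gives regret $O(b_T\sqrt{T\Gamma_T})$, which is sublinear when $b_T^2=o(T/\Gamma_T)$. Wang and Zhang [8] prove worst-case lower bounds for GP-UCB with Matérn kernels and polynomially growing widths, on instances that depend on the horizon. In contrast, we obtain an exact threshold and exact limits on each fixed instance, including discontinuous ones.

With finitely many independent arms, the sampling frequencies of UCB are described by equalizing the upper confidence bounds [9], [10]. This yields inverse-square weights like those in (3). Our contribution is to show that a continuum of correlated prices behaves like $n_t$ independent arms distributed according to $\omega$, even though the model is misspecified.

The arcsine law is classical in optimal design. It is the limit of optimal designs for polynomial regression of growing degree [11], and more generally such designs converge to the equilibrium measure [12]. Wynn [13] showed that maximum variance sampling approaches an optimal design in a fixed finite-dimensional model. Lemma 2(c) parallels the asymptotics of Christoffel functions [14], and the dimension count behind it follows an idea of Landau [15]. In these works the design does not react to observed rewards.

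Finally, sublinear regret for discontinuous revenue curves is known to be attainable by discretization or search [16], [17]. What Theorem 2 adds is that a GP rule with an analytic kernel attains it too, up to the sharp width. Turning a squared-loss guarantee into a bandit guarantee, as in Lemma 6, is in the spirit of [18].

## VII. Conclusion

We have determined the long-run prices of GP upper confidence bound pricing with the squared exponential kernel. The prices of BRM follow the arcsine law regardless of the WDs. With a clipped mean, the rule passes from vanishing regret to the arcsine law at width $\sqrt{t\log\log t/\log t}$, through the explicit laws (3).

Our results are asymptotic and assume fixed hyperparameters. Since $n_t$ grows very slowly, they do not contradict the finite-horizon simulations in [1]. We have not determined whether the exceptional slots in Theorem 3(a) can occur for discontinuous rewards, or whether clipping is necessary in Theorems 2 and 3. Other kernels and application-specific prices are natural directions for further work.
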